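# DP-BRISK: Record-Level Privacy and Dimension-Free Byzantine Robustness at Additive Cost in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning (FL), differential privacy (DP) protects single records, while a Byzantine attacker controls entire clients. Existing protocols either have a Byzantine error governed by the trace of the covariance of honest gradients, or add much more noise than central DP requires. We show that a trusted server can avoid both losses.

Consider $n$ clients with $m$ records each, of which $f\le n/3$ clients are Byzantine. Let $\nu\asymp\sqrt d/(nm\mu)$, where $d$ is the model dimension and $\mu$ is the Gaussian DP parameter. For smooth nonconvex losses with bounded gradients, our protocol DP-BRISK reaches mean squared gradient norm $\tilde O(\frac fnG^2+\nu^{4/3})$. Here $G^2$ is the *largest eigenvalue* of the honest covariance. This improves the convergence theorem of DP-BREM (Gu, Li and Xiong) and removes its assumption of identically distributed clients.

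The main ingredient is an aggregator with squared error $\tilde O(\frac fnG^2+\nu^2)$, for which we give a matching lower bound in high dimension. It reads per-record gradients and takes exponential time. We prove that no aggregator that reads only client averages has this guarantee.

## 1 Introduction

Federated learning lets organizations such as hospitals train a joint model. The released models should reveal little about any individual record, and a minority of malicious organizations should not be able to derail training. Gu, Li and Xiong [1] addressed both requirements with DP-BREM, which adds central Gaussian noise to the centered clipping rule of [2]. Their convergence theorem assumes i.i.d. honest momenta, and its Byzantine term depends on their total variance.

Total variance is a pessimistic measure in high dimension. Without privacy, the attainable error depends only on the largest variance in a single direction, which can be smaller by a factor of order $\min\{n,d\}$. The protocols of [3, 4] keep this *dimension-free* guarantee, but their noise exceeds that of a private average by a factor of at least $\sqrt n$ or $\sqrt{f+1}$. The recent trusted-server protocol of [5] has the noise of an average, but returns to total variance.

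We obtain both properties with a **D**ifferentially **P**rivate and **B**yzantine-**R**obust protocol based on **I**terated **SK**etching (DP-BRISK). Table 1 compares it with earlier approaches. We make three contributions.

1) We construct a record-level private aggregator whose error is, up to logarithms, the dimension-free Byzantine error plus the error of a private average (Theorems 1 and 2). It works for all $n,m,d$ and $f<n/2$, without knowing the heterogeneity.

2) We prove the convergence rate $\tilde O(\frac fnG^2+\nu^{4/3})$ for heterogeneous clients (Theorem 3). The privacy term matches the centralized rate of [7], where there is no attacker.

3) We prove a matching lower bound for aggregation (Theorem 4). We also show that aggregators that see only client averages can be worse by a factor $\tilde\Omega(\sqrt d)$ in squared error (Theorem 5).

These results concern accuracy at a given privacy level. The full protocol is not computationally efficient, and we have not optimized constants or logarithms. An efficient variant keeps the $\nu^{4/3}$ term, with total variance in place of $G^2$.

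## 2 Preliminaries

There are $n$ clients with $m$ records each, and at most $f<n/2$ clients are Byzantine. For a privacy parameter $\mu>0$, put
$$N=nm,\qquad \kappa=\frac f{n-2f},\qquad \Lambda=\frac n{n-2f},\qquad \nu=\frac{\Lambda\sqrt d}{N\mu},\qquad \lambda=60\ln\big(edN(1+\mu)\big).$$
The map $\mathsf{Clip}_r$ projects a vector or scalar onto the Euclidean ball of radius $r$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\lambda$.

### 2.1 Differential Privacy (DP)

Two inputs are neighbors if they differ by replacing one record. A mechanism is *$\mu$-Gaussian DP* ($\mu$-GDP) if its output laws $P,P'$ on any two neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. This implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP. We use four facts from [8].

- Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $S$ is $(S/\sigma)$-GDP.
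- An adaptive composition of $\mu_j$-GDP mechanisms is $(\sum_j\mu_j^2)^{1/2}$-GDP.
- For inputs that differ in $k$ records, the parameter becomes $k\mu$.
- The pair $(P,P')$ is a post-processing of the Gaussian pair. Hence $\mathrm{KL}(P\|P')\le\mu^2/2$ and $\chi^2(P\|P')\le e^{\mu^2}-1$.

For $\mu\le1$, the last fact and Cauchy–Schwarz give
$$|\mathbb E_P\phi-\mathbb E_{P'}\phi|\le\sqrt2\,\mu\,(\mathbb E_{P'}\phi^2)^{1/2}.\tag{1}$$

### 2.2 Byzantine Attacks and Defenses

For vectors $x_1,\dots,x_n$ and a set $\mathcal H\subseteq[n]$, write
$$\bar x_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}x_i,\qquad \Sigma_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(x_i-\bar x_{\mathcal H})(x_i-\bar x_{\mathcal H})^\top.$$
The vectors have *heterogeneity at most $(G,\zeta)$* on $\mathcal H$ if $\|\Sigma_{\mathcal H}\|_{\rm op}\le G^2$ and $\operatorname{tr}\Sigma_{\mathcal H}\le\zeta^2$.

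**Trimmed Mean.** For $s\in\mathbb R^n$, let $\mathsf{TM}(s)$ be the average after deleting the $f$ largest and $f$ smallest entries. Up to constants, the following properties appear in [5, 9]. Appendix A gives a short proof.

**Lemma 1 (Trimmed Mean).** *For $s,s'\in\mathbb R^n$ and $|\mathcal H|\ge n-f$,*
$$|\mathsf{TM}(s)-\mathsf{TM}(s')|\le\frac{\|s-s'\|_1}{n-2f},\qquad |\mathsf{TM}(s)-\bar s_{\mathcal H}|^2\le\frac{\kappa}{|\mathcal H|}\sum_{i\in\mathcal H}(s_i-\bar s_{\mathcal H})^2.$$

**The Rate of DP-BREM.** Suppose all clients participate and the honest momenta are i.i.d. with total variance $\rho^2$. For noise multiplier $\sigma$, Theorem 3 of [1] bounds the mean squared gradient norm over $T$ rounds by the order of
$$\sqrt{\frac{\rho^2}T\cdot\frac{f+1+\sqrt d\,\sigma}n}.\tag{2}$$
The accountant in [1] requires $\sigma\gtrsim\sqrt T/(m\mu)$. For $f\le n/3$, the privacy part of (2) is therefore at least of order $\rho\nu^{1/2}T^{-1/4}$. This is at least $\rho\nu$ when $T\le\nu^{-2}$.

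For larger $T$, the prescribed clipping bound falls below the order of $\rho$. The formula cannot be extrapolated indefinitely, since it would vanish at fixed $\mu$. Step 2 of Appendix E rules this out even for identical clients. A conflict with lower bounds was also noted in [6].

## 3 Problem Statement and Motivation

### 3.1 Problem Statement

**System Model.** Client $i$ holds records $z_{i1},\dots,z_{im}$ and has loss $\ell_i(\theta)=\frac1m\sum_k\ell(z_{ik},\theta)$. The honest set $\mathcal H$ has size at least $n-f$, and $\ell_{\mathcal H}$ is the average of its losses. For convergence, but not for privacy, we assume the following.

- **(A1)** For each honest record $z$, the map $\nabla\ell(z,\cdot)$ is $L$-Lipschitz and has norm at most $R$.
- **(A2)** $\ell_{\mathcal H}(\theta_0)-\inf\ell_{\mathcal H}\le F$, where $F>0$.
- **(A3)** For each $\theta$, the vectors $\nabla\ell_i(\theta)$ have heterogeneity at most $(G,\zeta)$ on $\mathcal H$.

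**Threat Model.** The server is trusted, as in DP-BREM, and here it receives one vector per record. Byzantine clients may collude and send arbitrary vectors. For privacy, their messages may depend on honest data only through earlier releases. For convergence, they may know all honest data. The server draws its noise after receiving the messages of a round.

**Objectives.** We want all releases together to be record-level $\mu$-GDP, and $\frac1T\sum_{t<T}\mathbb E\|\nabla\ell_{\mathcal H}(\theta_t)\|^2$ to be small.

**Table 1.** One aggregation with $f\le n/3$, omitting constants and logarithms. An untrusted server and client-level privacy are stronger requirements than ours.

| Approach | Server | Privacy unit | Squared Byzantine error | Norm of DP noise |
|---|---|---|---|---|
| DP-BREM [1] | trusted | record | $\frac fn\rho^2$ (trace, i.i.d.) | $R\nu$ |
| Safe-DSHB [3] | untrusted | record | $\frac fnG^2$ | at least $\sqrt n\,R\nu$ |
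| CafCor [4] | untrusted | client | $\frac fnG^2$ | at least $m\sqrt{f+1}\,R\nu$ |
| ByzULDP [5] | trusted | client | $\frac fn\zeta^2$ | $mR\nu$ |
| DP-BRISK | trusted | record | $\frac fnG^2$ | $R\nu$ |

### 3.2 Challenges and Baselines

Natural baselines come from recalibrating [4] and [5] to record-level sensitivity, which removes the factor $m$ in Table 1. Three limitations remain.

**Limitation 1: dependence on the trace.** The noisy coordinate-wise trimmed mean has squared error $O(\kappa\zeta^2+R^2\nu^2)$. The ratio $\zeta^2/G^2$ can be $\min\{|\mathcal H|-1,d\}$.

**Limitation 2: noise that grows with the attack.** The guarantee of [4] has $G^2$ in place of $\zeta^2$, but its squared privacy error is multiplied by $f+1$.

**Limitation 3: repeated release of full gradients.** The usual analysis of noisy gradient descent gives $LF/T+R^2\nu^2T$. Its privacy term is therefore of order $\nu$ at best.

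## 4 DP-BRISK

### 4.1 Algorithm Design

**Overview.** The server receives vectors $g_{ik}$ with client averages $x_i=\frac1m\sum_kg_{ik}$. Given a center $c$, it seeks $u=\bar x_{\mathcal H}-c$, which maximizes $\langle u,w\rangle-\frac12\|w\|^2$. By Lemma 1, a trimmed mean estimates $\langle u,z\rangle$ within $\sqrt\kappa G\|z\|$ for every $z$.

Replacing $\langle u,w\rangle$ by $\langle u,w-v\rangle$ for a public *anchor* $v$ does not change the maximizer. If most products $\langle g_{ik},w-v\rangle$ are small, we can clip them at a small threshold and reduce the sensitivity.

We find such anchors iteratively. A noisy maximizer may be useless in Euclidean norm and still predict the inner products with the $g_{ik}$ accurately. We call it a *sketch*. Fitting a short vector to those inner products gives a better anchor, which permits a smaller threshold and a more accurate sketch.

**Server Aggregation.** Given a radius $R$, the server clips all inputs to norm $R$, divides them by $R$, and rescales the output. For $R=0$ it returns zero. We can therefore describe the case $\|g_{ik}\|\le1$. Define
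$$\mathsf{TM}_\tau(z)=\mathsf{TM}\Big(\Big(\frac1m\sum_k\mathsf{Clip}_\tau\langle g_{ik},z\rangle\Big)_{i\le n}\Big),\qquad \mathsf{Ex}_\tau(z)=\frac\Lambda N\sum_{i,k}\big(|\langle g_{ik},z\rangle|-\tau\big)_+.$$

Let $V$ be a finite subset of the ball of radius $r$, with uniform distribution $U_V$. For $0<\tau\le r$, put $K=\lceil\log_2(r/\tau)\rceil$, $s_l=2^l\tau$ and $\mathcal N_l=\mathcal N(0,s_l^2I_d)$. For a distribution $Q$ on $V$, let $\bar w(Q)$ be its mean and let
$$\Psi_\tau(Q)=\tau^2\,\mathrm{KL}(Q\|U_V)+\sum_{l=0}^Ks_l^2\,\mathrm{KL}(Q*\mathcal N_l\,\|\,\mathcal N_l).\tag{3}$$

**Algorithm 1: $\mathsf{Agg}$ with budget $\mu$.** Each occurrence of $\xi$ is a fresh standard Gaussian.

1. Set $c=0$ and $b=4800\lambda^3\nu$.
2. For $r=1,\frac12,\frac14,\dots$, as long as $r\ge2b$, run the following *phase*.
   - Set $\gamma=r^2/(400\lambda)$, $\tau_j=r(b/r)^{j-1}$ and $v_1=0$. Let $J_r$ be the least $j\ge1$ with $\tau_{j+1}\le r/\sqrt d$.
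   - Fix a data-independent $\frac\gamma{2\Lambda}$-net $V$ inside the ball of radius $r$, with $|V|\le(1+4\Lambda r/\gamma)^d$.
   - For $j=1,\dots,J_r$, run Sketch. If $j<J_r$, follow it with Fit.
   - Replace $c$ by $c+\mathsf{Clip}_r(y_{J_r})$.
3. Let $c'$ be the coordinate-wise trimmed mean of the $x_i$, plus $\frac{4\Lambda}{N\mu}\xi$.
4. Let $\mathbf e$ be a unit vector parallel to $c'-c$. Return
$$\hat x=c+\Big(\mathsf{TM}\big((\langle x_i,\mathbf e\rangle)_i\big)-\langle c,\mathbf e\rangle+\tfrac{4\Lambda}{N\mu}\xi\Big)\mathbf e.$$

*Sketch.* Define the score
$$S_j(w)=\mathsf{TM}_{\tau_j}(w-v_j)-\mathsf{Ex}_{\tau_j}(w-v_j)-\langle c,w-v_j\rangle.$$
Let $Q_j$ maximize, over distributions on $V$, the continuous and strictly concave function
$$\mathbb E_{w\sim Q}S_j(w)-\frac12\|\bar w(Q)\|^2-\frac{\gamma}{\lambda d\tau_j^2}\Psi_{\tau_j}(Q).\tag{4}$$
Put $w_j=\bar w(Q_j)$ and release $y_j=w_j+\frac{\tau_{j+1}}{60\sqrt\lambda}\xi$.

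*Fit.* Compute
$$\hat v_j=\arg\min_{\|v\|\le r}\ \mathsf{Ex}_{\tau_{j+1}/3}(y_j-v)+\frac\gamma{2r^2}\|v\|^2,\tag{5}$$
and release $v_{j+1}=\hat v_j+\frac b{3\lambda\sqrt d}\xi$.

**Client Updates.** To address Limitation 3, clients mostly send gradient differences arranged in a tree, as in [7, 14]. Fix integers $q\ge2$ and $h\ge0$. The *level* $l(t)$ of round $t\in\{0,\dots,T-1\}$ is the largest $l\le h$ with $q^l\mid t$. If $l=l(t)<h$, its *parent* is $p(t)=q^{l+1}\lfloor t/q^{l+1}\rfloor$. Let $T_l$ be the number of rounds of level $l$.

**Algorithm 2: DP-BRISK.** In round $t$, use the budget $\mu_t=\mu/\sqrt{(h+1)T_{l(t)}}$.

1. If $l(t)=h$, clients send $g_{ik}=\nabla\ell(z_{ik},\theta_t)$. The server sets $\tilde g_t=\mathsf{Agg}(g)$, using radius $R_t=R$.
2. Otherwise, clients send $g_{ik}=\nabla\ell(z_{ik},\theta_t)-\nabla\ell(z_{ik},\theta_{p(t)})$. The server sets $\tilde g_t=\tilde g_{p(t)}+\mathsf{Agg}(g)$, using radius $R_t=L\|\theta_t-\theta_{p(t)}\|$.
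3. The server broadcasts $\theta_{t+1}=\theta_t-\tilde g_t/(2L)$.

### 4.2 Privacy Analysis

We first bound the sensitivity of the two optimization steps. The bounds hold for all inputs.

**Lemma 2 (DP Sensitivity).** *Fix all earlier releases in Algorithm 1. Replacing one input vector moves $w_j$ by at most $40\lambda^{3/2}\mu\nu\,\tau_j/r$, and moves $\hat v_j$ by at most $800\lambda\Lambda/N$.*

*Proof.* (Sketch) The change in $\mathsf{TM}_\tau$ is an irregular function of $w$, but has size $O(\Lambda\tau/N)$. The first term of (3) controls it. The change in $\mathsf{Ex}_\tau$ can be much larger, but it consists of two Lipschitz functions of single inner products. The smoothed terms of (3) control these with no polynomial dependence on $d$. The full proof is in Appendix B. ∎

**Theorem 1 (Privacy Analysis).** *Algorithm 1 is $\mu$-GDP with respect to each input vector. The releases of Algorithm 2 are jointly $\mu$-GDP with respect to each honest record.*

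*Proof.* By Lemma 2 and the definition of $b$, each Sketch and each Fit is $\frac\mu{2\lambda}$-GDP. There are at most $2\lambda^2$ such steps (Appendix B), so their squared parameters sum to at most $\mu^2/2$. By Lemma 1, Steps 3 and 4 have sensitivity $2\Lambda/N$, so each is $\frac\mu2$-GDP. Composition proves the first claim.

In Algorithm 2, condition on earlier releases and on the attacker's coins. This fixes the iterates so far, the radius $R_t$ and the Byzantine messages. One record then affects one input vector. The second claim follows from $\sum_t\mu_t^2\le\mu^2$. ∎

### 4.3 Convergence Analysis

We begin with a single aggregation.

**Theorem 2 (Aggregation Error).** *Suppose $|\mathcal H|\ge n-f$, $\|g_{ik}\|\le R$ for $i\in\mathcal H$, and the client averages have heterogeneity at most $(G,\zeta)$ on $\mathcal H$. For an absolute constant $C\ge1$ and every integer $J\ge1$,*
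$$\mathbb E\|\hat x-\bar x_{\mathcal H}\|^2\le C\big(J^2\kappa G^2+\lambda^6d^{1/J}R^2\nu^2\big).\tag{6}$$
*The same output also satisfies $\mathbb E\|\hat x-\bar x_{\mathcal H}\|^2\le2\kappa\zeta^2+32R^2\nu^2$.*

*Proof.* (Sketch) Fit ensures that $w_j$ remains a good candidate under the next anchor and threshold. Each Sketch therefore adds only $O(r\sqrt\kappa G+\gamma)$ to the squared error. Phases halve the error radius until $r$ reaches the claimed accuracy. Later phases move the center by a summable amount. The full proof is in Appendix C. ∎

**Interpretation of Theorem 2.** The algorithm knows none of $G$, $\zeta$ and $J$. Taking $J=\lceil\ln(ed)\rceil$ gives $\tilde O(\kappa G^2+R^2\nu^2)$, which removes Limitations 1 and 2 together. The second bound shows that the output never does worse than the trimmed-mean guarantee by more than a constant factor.

Our main result follows.

**Theorem 3 (Convergence Rate of DP-BRISK).** *Assume (A1)–(A3) and $\nu\le1$. Fix an integer $J\ge1$ and put*
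$$\nu_J=J\lambda^3(\sqrt d/\nu)^{1/J}\,\nu.$$
*For every $T$, there are $q$ and $h$, depending only on public parameters, such that under every Byzantine strategy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\ell_{\mathcal H}(\theta_t)\|^2\lesssim J^4\kappa G^2+\frac{LF}T+R^2\nu_J^2+R^2\nu_J^4T^2.\tag{7}$$
*For $T=\lceil(LF/(R^2\nu_J^4))^{1/3}\rceil$, this gives*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\ell_{\mathcal H}(\theta_t)\|^2\lesssim J^4\kappa G^2+(LFR\,\nu_J^2)^{2/3}+R^2\nu_J^2.\tag{8}$$

*Proof.* See Appendix D. ∎

**Interpretation of Theorem 3.** For $f\le n/3$ and $J=\lceil\ln(e\sqrt d/\nu)\rceil$, the bound (8) is
$$\tilde O\left(\frac fnG^2+\Big(\frac{\sqrt{LFRd}}{nm\mu}\Big)^{4/3}+\frac{R^2d}{n^2m^2\mu^2}\right).$$
No term couples $f$ with $\mu$. For constant $J$, the Byzantine term is $O(\frac fnG^2)$ without logarithms. The price is a factor of at most $(N\mu)^{1/J}$ in $\nu_J$.

**Remark: comparison with DP-BREM.** If honest clients share the same local objective, then $G=0$. For fixed $L,F,R$ and $f\le n/3$, our bound is then $\tilde O(\nu^{4/3})$ after $O(\nu^{-4/3})$ rounds. The expression (2) stays at least of order $\rho\nu$ for $\nu^{-2}$ rounds. We use (A1) and full local batches, whereas [1] uses minibatches and assumptions on the clipping bias.

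**Remark: an efficient variant.** Suppose $\mathsf{Agg}$ runs only Step 3 and returns $c'$. Each client can then clip locally and send a single averaged vector, as in DP-BREM, and the server only sorts coordinates. Theorem 1 still holds. Appendix D shows that (7) and (8) hold with $J^2\kappa\zeta^2$ in place of $J^4\kappa G^2$.

## 5 Lower Bounds

### 5.1 Optimality of the Aggregation Error

An input and a set $\mathcal H$ form an *admissible pair* if all input vectors have norm at most $R$, $|\mathcal H|\ge n-f$, and $\|\Sigma_{\mathcal H}\|_{\rm op}\le G^2$.

**Theorem 4 (Minimax Lower Bound).** *There is an absolute constant $C_0$ with the following property. Let $\mu\le1$, $d\ge12n$ and $G\ge C_0R/(m\sqrt n)$. Every $\mu$-GDP aggregator has an admissible pair on which*
$$\mathbb E\|\hat x-\bar x_{\mathcal H}\|^2\gtrsim\min\Big\{\frac fnG^2,\frac{f^2}{n^2}R^2\Big\}+R^2\min\Big\{1,\frac d{N^2\mu^2}\Big\}.\tag{9}$$
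*The same worst-case bound holds for $\mathbb E\|\nabla\ell_{\mathcal H}(\hat\theta)\|^2$, for every $\mu$-GDP protocol under (A1)–(A3) with $F\ge R^2/(8L)$ and $\zeta$ unrestricted.*

*Proof.* See Appendix E. ∎

**Interpretation of Theorem 4.** A noisy average has squared error $O(f^2R^2/n^2+R^2\nu^2)$, and the zero output has squared error at most $R^2$. Together with Theorem 2, these show that (9) is the minimax aggregation error up to logarithms in this range, for $f\le n/3$. The condition on $G$ is mild, since changing one record can create spectral heterogeneity of order $R/(m\sqrt n)$. We do not prove that the middle term of (8) is necessary.

### 5.2 Client Averages Do Not Suffice

The next result explains why Algorithm 1 reads individual vectors.

**Theorem 5 (Separation).** *Let $d$ be sufficiently large, and set $R=1$, $n=m=d$, $f=\lfloor d/4\rfloor$, $\mu=d^{-1/2}$ and $G=1/d$. Suppose a record-level $\mu$-GDP aggregator has an output law that depends only on $(x_1,\dots,x_n)$. Then its mean squared error is at least $10^{-4}d^{-3/2}$ on some admissible pair. Algorithm 1 has mean squared error $\tilde O(d^{-2})$ on every admissible pair.*

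*Proof.* The upper bound is Theorem 2 with $\nu\le2/d$. The lower bound is proved in Appendix F. ∎

## 6 Related Work

The closest protocols are those in Table 1. Islamov et al. [6] weaken the assumptions on gradients while adding noise locally. Central private robust estimators [10, 11] use the same unit for privacy and for corruption. Applying them to client averages does not exploit the factor $1/m$ in record-level sensitivity. Ng, Berrett and Yu [12] study statistical estimation from contaminated batches under federated DP. Without attackers, Arora et al. [7] proved the rate $\nu^{4/3}$ for the squared gradient norm, and Lowy, Ullman and Wright [13] obtained faster rates in low dimension.

Several of our tools come from earlier work.

- Tree-based private variance reduction is from [7, 14].
- Estimating a mean through directional trimmed means follows [15]. Step 3 of Algorithm 1 is the noisy trimmed mean of [5], calibrated to records.
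- Privately shrinking a ball around the mean follows [16].
- Fit uses output perturbation [17] and resembles the denoising step of the projection mechanism [18].
- Gaussian-smoothed relative entropy is used as a strongly convex functional in [19]. Entropic regularization across scales appears in [20].
- The lower bounds use indistinguishability [21], an information bound for concentrated DP [22], fingerprinting [23] and the score attack [24].

To our knowledge, the alternation of Sketch and Fit, the resulting additive guarantees, and the separation in Theorem 5 are new.

## 7 Conclusions

With a trusted server, record-level privacy and dimension-free robustness to Byzantine clients have additive costs up to logarithms. This determines the high-dimensional minimax aggregation error, and gives nonconvex convergence with the privacy term of centralized variance reduction. It remains open whether the full guarantee can be attained in polynomial time, or through an efficient secure protocol in the style of DP-BREM⁺.

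## A Proof of Lemma 1 (Trimmed Mean)

Raising one entry by $\delta$ raises the order statistics by nonnegative amounts that sum to $\delta$. Changing the entries one at a time gives the first bound.

For $j\le n-f$, the $j$-th smallest entry of $s$ is at most the $j$-th smallest entry indexed by $\mathcal H$. Hence $\mathsf{TM}(s)\le\bar s_I$, where $I\subseteq\mathcal H$ indexes the largest $|\mathcal H|-f$ honest entries.

Put $\pi=|I|/|\mathcal H|$. Under the uniform distribution on $\mathcal H$, Cauchy–Schwarz gives
$$\bar s_I-\bar s_{\mathcal H}=\frac{\operatorname{Cov}(\mathbf 1_I,s)}\pi\le\sqrt{\frac{1-\pi}\pi\operatorname{Var}(s)}.$$
Here $(1-\pi)/\pi=f/(|\mathcal H|-f)\le\kappa$. Applying the same argument to $-s$ completes the proof. ∎

## B Proof of Lemma 2 (DP Sensitivity)

**Parameter Bounds.** In every phase, $b/r\le1/2$ and $r\ge2b\ge1/(N\mu)$. Also, $r/\sqrt d\le\tau_j\le r$ for $j\le J_r$. It follows that $J_r$, $K+2$ and the number of phases are all at most $\lambda$.

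Since $4\Lambda r/\gamma=1600\lambda\Lambda/r\le N\mu$, we have $\ln|V|\le d\ln(1+N\mu)$. Convexity of KL gives $\mathrm{KL}(Q*\mathcal N_l\|\mathcal N_l)\le r^2/(2s_l^2)$. Thus, for $\tau=\tau_j$,
$$0\le\Psi_\tau(Q)\le\tau^2\ln|V|+\frac{(K+1)r^2}2\le\lambda d\tau^2.\tag{10}$$

**Strong Concavity.** Let $Q,Q'$ maximize (4) on neighboring inputs, with scores $S,S'$. Put
$$\Delta=Q-Q',\qquad\Delta_l=\Delta*\mathcal N_l,\qquad X^2=\tau^2\|\Delta\|_1^2+\sum_{l=0}^Ks_l^2\|\Delta_l\|_1^2,\qquad\alpha=\frac\gamma{\lambda d\tau^2}.$$
For $P_t=tP_1+(1-t)P_0$, Pinsker's inequality gives
$$\begin{aligned}&t\,\mathrm{KL}(P_1\|\pi)+(1-t)\mathrm{KL}(P_0\|\pi)-\mathrm{KL}(P_t\|\pi)\\&\qquad=t\,\mathrm{KL}(P_1\|P_t)+(1-t)\mathrm{KL}(P_0\|P_t)\ge\frac{t(1-t)}2\|P_1-P_0\|_1^2.\end{aligned}$$
Apply this to each term of (3). On either input, the value of (4) at its maximizer exceeds its value at the other maximizer by at least $\frac12(\|w_j-w_j'\|^2+\alpha X^2)$. Adding the two inequalities yields
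$$\|w_j-w_j'\|^2+\alpha X^2\le\int(S-S')\,d\Delta.\tag{11}$$

**Functions of One Inner Product.** We claim that, for $\|g\|\le1$ and every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$,
$$\Big|\int\psi(\langle g,w\rangle)\,d\Delta(w)\Big|\le\tau\|\Delta\|_1+2\sum_{l=0}^Ks_l\|\Delta_l\|_1.\tag{12}$$

The measure $\Delta$ has total mass zero and is supported in the ball of radius $r$. We may therefore replace the integrand by
$$\phi(w)=\psi(\mathsf{Clip}_r\langle g,w\rangle)-\psi(0),$$
which satisfies $\|\phi\|_\infty\le r\le s_K$.

Write $\mathcal P_s\phi(w)=\mathbb E\phi(w+s\xi)$. Then $\|\phi-\mathcal P_s\phi\|_\infty\le s\,\mathbb E|\langle g,\xi\rangle|\le s$. Since $\mathcal P_s\mathcal P_{\sqrt3s}=\mathcal P_{2s}$,
$$\phi=(\phi-\mathcal P_\tau\phi)+\sum_{l<K}\mathcal P_{s_l}\big(\phi-\mathcal P_{\sqrt3s_l}\phi\big)+\mathcal P_{s_K}\phi.$$
For bounded $\varphi$, we have $|\int\mathcal P_{s_l}\varphi\,d\Delta|=|\int\varphi\,d\Delta_l|\le\|\varphi\|_\infty\|\Delta_l\|_1$. Integrating the decomposition proves (12).

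**Sensitivity of Sketch.** By Lemma 1, replacing one vector changes $\mathsf{TM}_\tau$ by at most $2\tau\Lambda/N$ at every point. It changes $\mathsf{Ex}_\tau(w-v_j)$ by $\Lambda/N$ times a difference of two functions covered by (12). Each has the form $\psi(s)=(|s-\langle g,v_j\rangle|-\tau)_+$. Therefore
$$\int(S-S')\,d\Delta\le\frac{4\Lambda}N\Big(\tau\|\Delta\|_1+\sum_ls_l\|\Delta_l\|_1\Big)\le\frac{4\Lambda\sqrt\lambda}NX,$$
by Cauchy–Schwarz and $K+2\le\lambda$. Substitute this into (11) and maximize over $X$:
$$\|w_j-w_j'\|^2\le\frac{4\Lambda^2\lambda}{N^2\alpha}=\frac{1600\lambda^3\mu^2\nu^2\tau^2}{r^2}.$$

**Sensitivity of Fit.** The objective (5) is $(\gamma/r^2)$-strongly convex. The difference between its two neighboring versions is $(2\Lambda/N)$-Lipschitz. Adding the quadratic growth inequalities at the two minimizers gives
$$\frac\gamma{r^2}\|\hat v_j-\hat v_j'\|^2\le\frac{2\Lambda}N\|\hat v_j-\hat v_j'\|.$$
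Since $r^2/\gamma=400\lambda$, the claim follows. ∎

## C Proof of Theorem 2 (Aggregation Error)

Take $R=1$, and write $\bar x=\bar x_{\mathcal H}$ and $a=\sqrt\kappa G$. The two parts of Lemma 1 give, for all $z$ and $\tau>0$,
$$|\mathsf{TM}_\tau(z)-\langle\bar x,z\rangle|\le\mathsf{Ex}_\tau(z)+a\|z\|.\tag{13}$$

**The Good Event.** Consider the at most $2\lambda^2$ Gaussian vectors drawn in Step 2. Let $\mathcal E$ be the event that all their coordinates, and all their inner products with the $g_{ik}$, have absolute value at most $\sqrt\lambda$. Since $4\lambda^2\le e^{\lambda/4}$,
$$\Pr(\mathcal E^c)\le4\lambda^2(N+d)e^{-\lambda/2}\le(N+d)e^{-\lambda/4}\le\nu^2.$$
The next two parts work on $\mathcal E$.

**One Phase.** Suppose that $u=\bar x-c$ has norm at most $r$ at the start of phase $r$. Put $w_0=u$. We prove by induction that, before Sketch $j$,
$$\|w_{j-1}\|\le r,\qquad\|v_j\|\le2r,\qquad\mathsf{Ex}_{\tau_j}(w_{j-1}-v_j)\le\gamma/2.\tag{14}$$
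This holds for $j=1$, because $v_1=0$ and $\tau_1=r$.

Assume (14). By (13), every $w\in V$ satisfies
$$-3ar-2\,\mathsf{Ex}_{\tau_j}(w-v_j)\le S_j(w)-\langle u,w-v_j\rangle\le3ar.$$
Choose $w^\circ\in V$ within $\gamma/(2\Lambda)$ of $w_{j-1}$. As $\mathsf{Ex}_\tau$ is $\Lambda$-Lipschitz, $\mathsf{Ex}_{\tau_j}(w^\circ-v_j)\le\gamma$.

Compare $Q_j$ with the point mass at $w^\circ$ in (4). By (10), the entropy penalty lies in $[0,\gamma]$. Completing squares gives
$$\tfrac12\|w_j-u\|^2\le\tfrac12\|w^\circ-u\|^2+6ar+3\gamma.$$
The function $\frac12\|\cdot-u\|^2$ is $2r$-Lipschitz on the ball, and $r\le1\le\Lambda$. Hence
$$\|w_j-u\|^2\le\|w_{j-1}-u\|^2+12ar+8\gamma.\tag{15}$$

Now let $j<J_r$, and put $\tau'=\tau_{j+1}>r/\sqrt d$. On $\mathcal E$, every input vector $g$ satisfies
$$|\langle g,y_j-w_j\rangle|\le\tau'/3,\qquad|\langle g,v_{j+1}-\hat v_j\rangle|\le\tau'/3.$$
The first bound and $\|w_j\|\le r$ show that $v=w_j$ has value at most $\gamma/2$ in (5). The triangle inequality then gives
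$$\mathsf{Ex}_{\tau'}(w_j-v_{j+1})\le\mathsf{Ex}_{\tau'/3}(y_j-\hat v_j)\le\gamma/2.$$
Also, $\|v_{j+1}\|\le r+b/(3\sqrt\lambda)\le2r$. This completes the induction.

Suppose further that $r\ge100J_ra$. Summing (15) and using $J_r\le\lambda$ gives
$$\|w_{J_r}-u\|^2\le0.12r^2+0.02r^2.$$
Since $\tau_{J_r+1}\le r/\sqrt d$, we also have $\|y_{J_r}-w_{J_r}\|\le r/60$. Thus $\|y_{J_r}-u\|\le r/2$. Projection onto a ball containing $u$ cannot increase this distance. The new center is therefore within $r/2$ of $\bar x$.

**All Phases.** Fix $J$ and put $r_*=\max\{100Ja,\,2bd^{1/(2J)}\}$. Every phase with $r\ge r_*$ is executed and has $J_r\le J$.

Let $r'$ be the largest member of $\{1,\frac12,\dots\}$ smaller than $r_*$. Initially $\|c-\bar x\|\le1$. By the preceding part, the error is at most $r'$ after the phases with $r\ge r_*$. The remaining phases move $c$ by at most $2r'$ in total.

Hence the final center satisfies $\|c-\bar x\|\le3r_*$ on $\mathcal E$. It always satisfies $\|c-\bar x\|\le3$. Consequently,
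$$\mathbb E\|c-\bar x\|^2\le9r_*^2+9\nu^2.$$

**The Final Result.** Applying Lemma 1 to each coordinate gives
$$\mathbb E\|c'-\bar x\|^2\le\kappa\zeta^2+16\nu^2.\tag{16}$$
The output lies on the line through $c$ and $c'$. Its error perpendicular to that line is at most $\min\{\|c-\bar x\|,\|c'-\bar x\|\}$. Conditional on the line, its mean squared error along the line is at most $\kappa\|\Sigma_{\mathcal H}\|_{\rm op}+16\nu^2/d$. Therefore
$$\mathbb E\|\hat x-\bar x\|^2\le\min\{9r_*^2+9\nu^2,\ \kappa\zeta^2+16\nu^2\}+\kappa\min\{G^2,\zeta^2\}+16\nu^2.$$
Both claims follow. ∎

## D Proof of Theorem 3 (Convergence Rate)

**Error of One Call.** Let $\varepsilon_s$ be the output of $\mathsf{Agg}$ in round $s$ minus the honest average of its inputs. By (A1), no honest input is clipped. By (A3) and the triangle inequality for the operator and Frobenius norms, the client averages have heterogeneity at most $(2G,2\zeta)$.

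Lowering the budget does not increase $\lambda$. So Theorem 2, applied conditionally on the past and the submitted vectors, gives
$$\mathbb E\|\varepsilon_s\|^2\le A+\omega(h+1)T_{l(s)}\,\mathbb ER_s^2,\tag{17}$$
where $A=4CJ^2\kappa G^2$ and $\omega=C\lambda^6d^{1/J}\nu^2$. In particular, all second moments below are finite, by induction on $s$.

**Errors Along the Tree.** Following parents from round $t$ gives a chain of at most $h+1$ rounds, ending at level $h$. The gradient differences telescope. Thus $\tilde g_t-\nabla\ell_{\mathcal H}(\theta_t)$ is the sum of $\varepsilon_s$ over this chain.

Let $n_s$ be the number of chains containing $s$. Then $\sum_sn_s\le(h+1)T$ and $\sum_{l(s)=h}n_s=T$. A round $s$ of level $l<h$ belongs only to chains that start in $[s,s+q^l)$. Since $T_l\le T/q^l$, it satisfies $n_sT_l\le T$. Cauchy–Schwarz and (17) now give
$$\sum_{t<T}\mathbb E\|\tilde g_t-\nabla\ell_{\mathcal H}(\theta_t)\|^2\le(h+1)^2T\Big(A+\omega R^2\lceil T/q^h\rceil+\omega\sum_{l(s)<h}\mathbb ER_s^2\Big).\tag{18}$$

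For $s$ of level $l<h$,
$$R_s^2=\frac14\Big\|\sum_{p(s)\le t<s}\tilde g_t\Big\|^2\le\frac{q^{l+1}}4\sum_{p(s)\le t<s}\|\tilde g_t\|^2.$$
Each $t$ occurs in fewer than $q$ of these sums at a given level. Therefore
$$\sum_{l(s)<h}R_s^2\le\frac14\sum_{l<h}q^{l+2}\sum_{t<T}\|\tilde g_t\|^2\le\frac{q^{h+1}}2\sum_{t<T}\|\tilde g_t\|^2.\tag{19}$$

**Descent.** Smoothness and the step size $1/(2L)$ imply
$$4L\big(\ell_{\mathcal H}(\theta_t)-\ell_{\mathcal H}(\theta_{t+1})\big)\ge\|\nabla\ell_{\mathcal H}(\theta_t)\|^2+\tfrac12\|\tilde g_t\|^2-\|\tilde g_t-\nabla\ell_{\mathcal H}(\theta_t)\|^2.$$
Suppose that $h=0$ or $(h+1)^2\omega Tq^{h+1}\le1$. Sum over $t$ and take expectations. By (19), the last term of (18) is absorbed by $\frac12\sum_t\mathbb E\|\tilde g_t\|^2$. We obtain
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\ell_{\mathcal H}(\theta_t)\|^2\le\frac{4LF}T+(h+1)^2\big(A+\omega R^2\lceil T/q^h\rceil\big).\tag{20}$$

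**Parameter Tuning.** Put $q=\lceil2\nu^{-2/J}\rceil$ and $\omega_1=J^2\omega$. Let $h$ be the largest nonnegative integer with $\omega_1Tq^{h+1}\le1$, or zero if there is none.

Since $q^J\ge\nu^{-2}\ge1/\omega_1$, we have $h+1\le J$. Thus the condition for (20) holds. In both cases $\omega_1Tq^{h+2}>1$, so $T/q^h\le\omega_1q^2T^2$. The right side of (20) is therefore at most
$$\frac{4LF}T+J^2A+\omega_1R^2+(q\omega_1)^2R^2T^2.$$
As $q\omega_1\le3C\nu_J^2$, this proves (7).

If $\nu_J\le1$, substituting the stated $T$ gives (8). If $\nu_J>1$, then (8) follows from $\|\nabla\ell_{\mathcal H}\|\le R$.

For the efficient variant, (16) gives (17) with $A=4\kappa\zeta^2$ and $\omega=16\nu^2$. The rest of the proof is unchanged. ∎

## E Proof of Theorem 4 (Minimax Lower Bound)

Take $R=1$. It suffices to prove each summand of (9) separately.

**Step 1: Byzantine Error.** Suppose $f\ge1$, and put $s=\min\{1,G\sqrt{n/f}\}$. Give $f$ clients $m$ copies of a fixed vector of norm $s$, and give the others zeros. This input is admissible with $\mathcal H=[n]$, and also with $\mathcal H$ equal to the zero clients. The two targets are at distance $fs/n$. For one of them, the mean squared error is at least $(fs/2n)^2$.

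In the next two steps, $\mathcal H=[n]$.

**Step 2: Privacy Error When $n\mu\le\sqrt d/2$.** Put $k=\min\{m,\lfloor\sqrt d/(2n\mu)\rfloor\}$, and draw $s$ uniformly from $\{\pm1\}^d$. Give every client $k$ copies of $s/\sqrt d$ and $m-k$ zeros. The heterogeneity is zero.

This input differs from the zero input in $nk$ records. Group privacy and independence of the coordinates give
$$\sum_lI(s_l;\hat x)\le I(s;\hat x)\le(nk\mu)^2/2\le d/8.$$
By Pinsker's inequality, $\mathbb E(\mathbb E[s_l\mid\hat x])^2\le2I(s_l;\hat x)$. Every estimator of $s$ from $\hat x$ therefore has mean squared error at least $3d/4$. Hence
$$\mathbb E\|\hat x-\bar x_{\mathcal H}\|^2\ge\frac34\Big(\frac km\Big)^2\ge\frac34\min\Big\{1,\frac d{16N^2\mu^2}\Big\}.$$

**Step 3: Privacy Error When $n\mu>\sqrt d/2$.** Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $s_1,\dots,s_n\in\{\pm1\}^d$ with independent entries and mean $p$. Client $i$ holds $s_i/\sqrt d$ and $m-1$ zeros.

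Let $Y$ be the projection of $m\sqrt d\,\hat x$ onto $[-1,1]^d$, and put $\alpha^2=\mathbb E\|Y-\bar s\|^2$. The beta posterior gives $\mathbb E[p\mid s_1,\dots,s_n]=\frac n{n+2}\bar s$. Also, $\mathbb E\|\bar s-p\|^2=\frac{2d}{3n}$. Thus
$$\sum_i\mathbb E\langle Y-p,s_i-p\rangle=\frac{2d}3+\frac{2n}{n+2}\mathbb E\langle Y-\bar s,\bar s\rangle\ge\frac{2d}3-2\sqrt d\,\alpha.$$

Let $Y'$ be computed with $s_i$ replaced by a conditionally independent copy. Then $\langle Y'-p,s_i-p\rangle$ has mean zero and second moment at most $\mathbb E\|Y-p\|^2$. Apply (1) conditionally on $p$ and both inputs, and then use Jensen's inequality. The sum above is at most
$$\sqrt2\,n\mu\Big(\alpha+\sqrt{\tfrac{2d}{3n}}\Big)\le\sqrt2\,n\mu\alpha+\frac d3,$$
where we used $d\ge12n$ and $\mu\le1$. Since $2\sqrt d<4n\mu$, it follows that $\alpha\ge d/(18n\mu)\ge2/3$.

It remains to check admissibility. An $n\times d$ matrix with $n\le d$ and independent centered entries bounded by $2$ has operator norm at most $C_0\sqrt d$, except with probability $2e^{-d}$ [25, Theorem 4.4.5]. Apply this to the rows $s_i-p$, conditionally on $p$. Outside the exceptional event, $\|\Sigma_{\mathcal H}\|_{\rm op}\le C_0^2/(m^2n)\le G^2$.

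The exceptional event contributes at most $8de^{-d}\le\alpha^2/2$ to $\alpha^2$. So some admissible input has mean squared error at least $\alpha^2/(2m^2d)\ge d/(648N^2\mu^2)$.

**Step 4: Learning.** Restore general $R$. For records $\|z\|\le R/2$, take $\ell(z,\theta)=\phi(\theta)-\langle z,\theta\rangle$, where $\phi$ is the Huber function with $\nabla\phi(\theta)=\mathsf{Clip}_{R/2}(L\theta)$.

Then (A1) holds, and the initial gap at $\theta_0=0$ is at most $R^2/(8L)$. The gradients have the same heterogeneity as the client averages of the records. Finally, $\|\nabla\ell_{\mathcal H}(\hat\theta)\|$ is the error of the mean estimator $\nabla\phi(\hat\theta)$. Steps 1–3 apply with radius $R/2$. ∎

## F Proof of Theorem 5 (Separation)

Put $t=d^{-3/4}/2$ and $s=1/(4d)$. Suppose, for a contradiction, that the root mean squared error is at most $t/50$ on every admissible pair.

**Privacy in Terms of Averages.** For arbitrary $x\in(\mathbb R^d)^n$, clip each $x_i$ to norm $1/2$, run the aggregator, and clip its output to norm $1$. Call the result $M$.

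Two averages $x_i,x_i'$ of norm at most $1/2$ and at distance at most $1/m$ arise from neighboring inputs. To see this, use $m-1$ copies of $\frac m{m-1}x_i$, followed by either $0$ or $m(x_i'-x_i)$. By group privacy, moving one $x_i$ by at most $2t$ has GDP parameter at most
$$\mu'=\lceil2tm\rceil\mu\le3t\sqrt d\le1.$$

**The Random Input.** Independently draw $p_0,p_1\sim\mathcal N(0,t^2I/d)$, vectors $\xi_i\sim\mathcal N(0,s^2I)$, and labels $B_i\sim\mathrm{Bernoulli}(1/5)$. Put $x_i=p_{B_i}+\xi_i$ and $\mathcal H=\{i:B_i=0\}$. Let $\Xi$ have rows $\xi_i$.

A standard $d\times d$ Gaussian matrix has norm at most $3\sqrt d$ except with probability $e^{-\Omega(d)}$ [25, Corollary 7.3.3]. Combining this with Gaussian and binomial tail bounds, we have with probability $1-e^{-\Omega(d)}$
$$\|p_0\|,\|p_1\|,\|p_0-p_1\|\le2t,\qquad\|\Xi\|_{\rm op}\le3s\sqrt d,\qquad|\mathcal H|\ge n-f.$$
On this event no input is clipped. Both $\|\Sigma_{\mathcal H}\|_{\rm op}$ and $\|\bar x_{\mathcal H}-p_0\|^2$ are at most $\|\Xi\|_{\rm op}^2/|\mathcal H|\le12s^2\le G^2$.

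The output $M$ is bounded, and the Gaussian quantities have polynomially bounded moments. So the exceptional event contributes only $e^{-\Omega(d)}$ to each expectation below. In particular,
$$\alpha:=(\mathbb E\|M-p_0\|^2)^{1/2}\le t/50+1/d+e^{-\Omega(d)}\le t/25.$$

**Accuracy Forces Correlation.** Fix $\beta\in\{0,1\}$. Given all $x_i$ and $B_i$, the log posterior density of $p_\beta$ has gradient
$$-\frac d{t^2}p_\beta+\frac1{s^2}\sum_{i:B_i=\beta}\xi_i.$$
This gradient has conditional mean zero, and $M$ is conditionally independent of $p_\beta$. Hence
$$\sum_i\mathbb E\big[\mathbf 1\{B_i=\beta\}\langle M,\xi_i\rangle\big]=\frac{s^2d}{t^2}\,\mathbb E\langle M,p_\beta\rangle.$$
By Cauchy–Schwarz, $\mathbb E\langle M,p_0\rangle\ge t^2-\alpha t$ and $\mathbb E\langle M,p_1\rangle\le\alpha t$.

Let $M^{i,\beta}$ be the output when $B_i$ is set to $\beta$. Dividing by the label probabilities gives
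$$D:=\sum_i\mathbb E\langle M^{i,0}-M^{i,1},\xi_i\rangle\ge s^2d\Big(\frac54\cdot\frac{24}{25}-\frac5{25}\Big)=s^2d.$$

**Privacy Limits Correlation.** Changing $B_i$ moves $x_i$ by $\|p_0-p_1\|$. Apply (1) with parameter $\mu'$, conditionally on all the input variables except $B_i$. Jensen's inequality and Cauchy–Schwarz give
$$\begin{aligned}D&\le\sqrt2\,\mu'\sum_i\big(\mathbb E\langle M^{i,0}-p_0,\xi_i\rangle^2\big)^{1/2}+e^{-\Omega(d)}\\&\le\sqrt2\,\mu'\Big(\frac{5d}4\,\mathbb E\|\Xi(M-p_0)\|^2\Big)^{1/2}+e^{-\Omega(d)}\\&\le5\mu'sd\,\alpha+e^{-\Omega(d)}.\end{aligned}$$
Finally, $5\mu'\alpha\le\frac35t^2\sqrt d=\frac35s$. Thus $s^2d\le\frac35s^2d+e^{-\Omega(d)}$. Since $s^2d=1/(16d)$, this is false for large $d$. ∎
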